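\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vv}{\bm{v}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lsame}{L^{\mathrm{same}}}
\DeclareMathOperator{\Sav}{Sav}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\bfseries Shift Pays: Mismatched Data Mixing Saves a Constant Factor\\ for All but One Test Mixture}
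\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medvedev, Lyu, Li and Srebro proved that, unless a conservation condition holds, training on the test proportions is suboptimal for almost every test mixture. Their theorem gives no lower bound on the gain. For independent tasks with arbitrary monotone learning curves that decay at least polynomially, we show that mismatch saves a constant factor of samples, at a positive fraction of target accuracies, for every test mixture but at most one. We find the sharp constant, which is attained by power laws. When tasks share skills, we obtain a constant factor for almost every test mixture, with no conservation alternative. At a fixed budget, we reduce the exceptional set for independent tasks from measure zero to dimension one, which is optimal, and to a finite set for two consecutive budgets.
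\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose you are paying for transcripts to train a speech recognizer for a help line. Of the calls, 98\% are in English and 2\% are in Welsh. The two languages are equally hard, and neither helps with the other. If the error in each language is exactly $1/n$ after $n$ transcripts, a short calculation tells you to buy seven English transcripts for each Welsh one. This costs 36\% less than copying the call volumes. But real learning curves have plateaus and sudden drops. Suppose you know only that the common curve decreases and is $O(1/n)$. \emph{How much of the 36\% can an unlucky curve take away?}

In a precise sense, none of it. We will see in Section~\ref{sec:curves} that for every such curve, every saving below 36\% is achieved by a fixed training mixture at a positive fraction of target accuracies. The power law is the \emph{least} favorable case.

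This is an instance of what \citet{MLLS} call \textbf{Positive Distribution Shift}. They study a test distribution that mixes $K$ components in proportions $\vp$, and a training distribution that mixes them in proportions $\vq$. Their main theorem (Theorem 7.2) is a dichotomy at each budget $N$: either the errors satisfy a conservation condition, or some $\vq\ne\vp$ beats $\vq=\vp$ for all $\vp$ outside a set of measure zero. For $K\ge3$ independent tasks they rule out conservation. The theorem does not say whether the gain is more than a vanishing fraction of the budget, and it allows the exceptional set to be a hypersurface. The gain has been computed for particular curves, chiefly power laws and memorization \citep{Rolf,MLLS}.

In Section~\ref{sec:curves} we prove our main result. To any independent tasks whose errors decrease at least as fast as $n^{-\alpha}$, we attach a single mixture $\va$. For every $\vp$, the saving is then at least what it would be for the power laws $(a_k/n)^\alpha$. This factor exceeds one unless $\vp=\va$. We need no convexity, smoothness or regular variation, and the $K$ curves need not resemble each other.

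In Section~\ref{sec:transfer} we let the tasks share countably many skills in an arbitrary pattern. For errors that decay at a polynomial pace, we show that if the training mixture matters at all, then mismatch saves a constant factor for almost every $\vp$.

In Section~\ref{sec:fixed} we return to a fixed budget and make no assumption on the shape of the curves. We determine the largest possible dimension of the exceptional set when the tasks fall into groups that do not interact. For independent tasks it is one, however large $K$ is.

\section{Setup}\label{sec:setup}

\paragraph{Test and Training Distributions.}
We use the framework of \citet{MLLS}. There are $K\ge2$ components $\mathcal D_1,\dots,\mathcal D_K$, also called tasks. Let $\Delta$ be the probability simplex in $\R^K$ and $\Delta_+$ its relative interior. Test proportions $\vp$ always lie in $\Delta_+$. We write $|\cdot|$ for the sum of the coordinates of a vector, $\one$ for the all-ones vector, and $\one_k$ for the $k$th basis vector.

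\paragraph{Errors.}
An algorithm receives $N$ independent examples from $\sum_kq_k\mathcal D_k$. Its expected error on task $k$ is $\bar e_{N,k}(\vq)$, which we assume finite. Conditioning on the component of each example shows that this is a polynomial in $\vq$. Put
\[
L_N(\vp,\vq)=\sum_kp_k\bar e_{N,k}(\vq),\qquad \Lsame_N(\vp)=L_N(\vp,\vp),\qquad L_N^*(\vp)=\min_{\vq\in\Delta}L_N(\vp,\vq).
\]
The \emph{exceptional set} is $U_N=\{\vp\in\Delta_+:L^*_N(\vp)=\Lsame_N(\vp)\}$. The tasks are \emph{independent} if $\bar e_{N,k}(\vq)=\E\,e_k(\Bin(N,q_k))$ for \emph{learning curves} $e_k$ that do not depend on $N$.

\paragraph{Measuring the Gain.}
An irreducible error on a task does not affect the comparison of training mixtures. In Sections~\ref{sec:curves} and~\ref{sec:transfer} we subtract it, so that errors tend to zero. The sample complexity is $N_\epsilon(\vp,\vq)=\min\{N\ge 0:L_N(\vp,\vq)\le\epsilon\}$. We count accuracies on the scale $u=\log(1/\epsilon)$.

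\begin{definition}[Saving]\label{def:saving}
The mixture $\vq$ \emph{saves a factor $s$ on $\vp$} if the set
\[
G=\{u>0:\ N_{e^{-u}}(\vp,\vp)>s\,N_{e^{-u}}(\vp,\vq)\}
\]
has positive upper density, that is, $\limsup_{T\to\infty}\mathrm{Leb}(G\cap[0,T])/T>0$. Let $\Sav(\vp)\ge1$ be the supremum of the factors saved on $\vp$ by some $\vq$.
\end{definition}

This is what we mean by a positive fraction of target accuracies. Note that $\vq$ may not depend on the accuracy.

\section{Arbitrary Learning Curves}\label{sec:curves}

Learning theory usually supplies an upper bound on a learning curve and says little about its shape. The next model assumes only such a bound and monotonicity.

\begin{model}[Monotone Independent Tasks]\label{model:ind}
The tasks are independent. The curves $e_k$ are nonincreasing, tend to zero, and are not all zero. Their \emph{decay exponent} is
\[
\alpha=\liminf_{n\to\infty}\frac{-\log\max_ke_k(n)}{\log n}\in[0,\infty].
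\]
\end{model}

For $\va\in\Delta$, $\vp\in\Delta_+$ and $0<\alpha<\infty$, define
\begin{equation}\label{eq:S}
S_\alpha(\va,\vp)=\frac{\Big(\sum_kp_k^{1-\alpha}a_k^\alpha\Big)^{1/\alpha}}{\Big(\sum_kp_k^{\frac1{1+\alpha}}a_k^{\frac\alpha{1+\alpha}}\Big)^{(1+\alpha)/\alpha}},
\qquad S_\infty(\va,\vp)=\max_k\frac{a_k}{p_k}.
\end{equation}
This quantity is nondecreasing in $\alpha$, and it exceeds $1$ whenever $\vp\ne\va$ (Appendix~\ref{app:main}).

\begin{theorem}[Power Laws Give the Smallest Saving]\label{thm:main}
In Model~\ref{model:ind} with $\alpha>0$, there is a mixture $\va\in\Delta$, depending only on the learning curves, such that
\[
\Sav(\vp)\ \ge\ S_\alpha(\va,\vp)\qquad\text{for every }\vp\in\Delta_+.
\]
In particular, $\Sav(\vp)>1$ for all $\vp\in\Delta_+$ with at most one exception. If the $K$ curves are identical, then $\va$ can be taken uniform.
\end{theorem}

One can think of $\va$ as the mixture that balances the errors of the tasks. For the help line, $\va=(\frac12,\frac12)$ and $1/S_1(\va,\vp)=(\sqrt{0.49}+\sqrt{0.01})^2=0.64$, which is the 36\% promised above.

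The idea of the proof is that any learning curve acts as a power law once it is averaged over budgets:
\[
\int_0^\infty e(qn)\,n^{\beta-1}\,dn=q^{-\beta}\int_0^\infty e(n)\,n^{\beta-1}\,dn .
\]
We localize this identity to windows of budgets, each with its own exponent $\beta$. We then show that windows with $\beta$ almost as large as $\alpha$, or larger, account for a positive fraction of accuracies. The proof is in Appendices~\ref{app:avg}--\ref{app:main}.

The constant, the decay assumption and the notion of density in Theorem~\ref{thm:main} are each needed.

\begin{proposition}[Sharpness of the Saving]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\va\in\Delta$ and $0<\alpha<\infty$. If $e_k(n)=(a_k/(n+1))^\alpha$, then $\Sav(\vp)=S_\alpha(\va,\vp)$ for every $\vp$.
\item If $e_k(n)=1/\log(n+2)$ for all $k$, then $\Sav(\vp)=1$ for every $\vp$.
\item There are two curves with $\alpha=1$, and an interval of test mixtures, for which $G$ has lower density zero for every $\vq$ and every $s>1$.
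\end{enumerate}
\end{proposition}

Part (a) is the known power-law calculation \citep{Rolf,MLLS}. Part (b) shows that strict improvement at each budget, which holds there for almost every $\vp$ when $K\ge 3$, does not by itself give any saving. The proof is in Appendix~\ref{app:sharp}.

\section{Transfer Learning}\label{sec:transfer}

Under unrestricted transfer there may be nothing to gain. The errors $\bar e_{N,k}(\vq)=N^{-1}\|\vq-\one_k\|_2^2$ decay polynomially and depend on the mixture, yet $\vq=\vp$ is always optimal. We show that this cannot happen when transfer comes from shared skills.

\begin{model}[Shared Skills]\label{model:skills}
There is a countable set of skills $\sigma$. An example from task $j$ exercises skill $\sigma$ with probability $t_{\sigma,j}$, where $\vt_\sigma\in[0,1]^K\setminus\{0\}$. After being exercised $n$ times, the skill contributes $e_{k,\sigma}(n)$ to the error on task $k$:
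\[
\bar e_{N,k}(\vq)=\sum_\sigma\E\,e_{k,\sigma}\big(\Bin(N,\ip{\vt_\sigma}{\vq})\big).
\]
Each $e_{k,\sigma}$ is nonincreasing and tends to zero, and $0<\sum_{k,\sigma}e_{k,\sigma}(0)<\infty$. We write $r_N=\sum_k\bar e_{N,k}(\one/K)$ for the total error under uniform training.
\end{model}

Independent tasks have one skill each, with $\vt_k=\one_k$. Adding a skill with $\vt_\sigma=\one$ covers the transfer models of \citet{Rolf} and \citet{MLLS}. Memorization with overlapping discrete components is the case $t_{\sigma,j}=\mathcal D_j(\sigma)$ and $e_{k,\sigma}(n)=\mathcal D_k(\sigma)\mathbf 1_{\{n=0\}}$.

\begin{theorem}[If the Mixture Matters, Mismatch Saves a Constant Factor]\label{thm:transfer}
In Model~\ref{model:skills}, suppose that
\begin{enumerate}[label=(\roman*)]
\item for some $\alpha,c>0$ we have $r_N=O(N^{-\alpha})$ and $r_{2N}\ge c\,r_N>0$ for all $N$;
\item for some $\vp^\circ,\vq^\circ,\vq'\in\Delta_+$ we have $\liminf_{N}L_N(\vp^\circ,\vq^\circ)/L_N(\vp^\circ,\vq')>1$.
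\end{enumerate}
Then $\Sav(\vp)>1$ outside the zero set of a nonzero real-analytic function on $\Delta_+$. In particular, this holds on an open set of full measure.
\end{theorem}

Assumption (ii) does not involve matched training. It asks only that some mixture be persistently worse than some other. Something of the kind is necessary, since the error does not depend on $\vq$ if every $\vt_\sigma$ is proportional to $\one$. The proof is in Appendix~\ref{app:transfer}.

\section{It's Better to Mismatch Outside a Curve}\label{sec:fixed}

We now fix $N\ge2$ and drop monotonicity and decay. The set $U_N$ is semialgebraic, so it has a well-defined dimension. Extend the errors to the positive orthant by $f_k(\vp)=\bar e_{N,k}(\vp/|\vp|)$. The \emph{conservation condition} of \citet{MLLS} is $(f_1,\dots,f_K)=\nabla\sum_kp_kf_k$, and their proof gives $\dim U_N\le K-2$ when it fails. Much less than independence makes it fail.

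\begin{proposition}[One Ignored Direction Suffices]\label{prop:direction}
Consider any algorithm. Suppose there is a direction $\vv$ with $\sum_iv_i=0$ along which one of the functions $\bar e_{N,k}$ is constant and another is not. Then the conservation condition fails, and $\dim U_N\le K-2$.
\end{proposition}

For example, it is enough that one task is indifferent to trading data between two sources while another task is not. When more of the interactions are absent, the exceptional set is smaller.

\begin{model}[Separate Groups]\label{model:groups}
The tasks are partitioned into at least two groups. For $k$ in a group $B$, we have $\bar e_{N,k}(\vq)=\E\,e_k((n_j)_{j\in B})$, where $(n_1,\dots,n_K)\sim\mathrm{Mult}(N,\vq)$ and $e_k$ is an arbitrary real function that does not depend on $N$. A group is \emph{active} at budget $N$ if $\bar e_{N,k}$ is nonconstant for one of its tasks.
\end{model}

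\begin{theorem}[Dimension of the Exceptional Set]\label{thm:dim}
In Model~\ref{model:groups}, let $m$ groups be active at budget $N$. If some group is inactive, then $\dim U_N\le K-m-1$. If all groups are active, then
\[
\dim U_N\le K-m+1\qquad\text{and}\qquad\dim(U_{N-1}\cap U_N)\le K-m .
\]
Each of these two bounds is attained, for every partition into $m\ge3$ groups and every sufficiently large $N$.
\end{theorem}

\begin{corollary}[A Curve, Finitely Many Points, One Point]\label{cor:ind}
Consider $K\ge2$ independent tasks.
\begin{enumerate}[label=(\alph*)]
\item If no $e_k$ is constant on $\{0,\dots,N\}$, then $\dim U_N\le1$ and $U_{N-1}\cap U_N$ is finite.
\item For every $K\ge3$ and large $N$, there are curves that are decreasing and convex on $\{0,\dots,N\}$ and have $\dim U_N=1$.
\item In Model~\ref{model:ind}, even with $\alpha=0$, at most one $\vp$ lies in $U_N$ for all large $N$.
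\end{enumerate}
\end{corollary}

The finiteness in (a) also covers $K=2$, where conservation can hold at a single budget. The proofs for this section are in Appendix~\ref{app:fixed}.

\section{Related Works}

\paragraph{Beneficial Mismatch.}
The closest work is \citet{MLLS}. We take from it the framework, and the first-order condition on which Appendix~\ref{app:fixed} builds. Earlier, \citet{Rolf} derived the optimal allocation for power laws with a common exponent and observed that it differs from the population proportions. \citet{GA} found beneficial mismatch in regression. More recently, \citet{DZ} derived mixing laws from power-law models of skills and spectra, and \citet{Wu} identified when mixing improves the scaling exponent in high-dimensional regression. These works quantify the gain within specific models, whereas Theorem~\ref{thm:main} bounds it over all monotone curves. \citet{PDS} study computational benefits of shift, which we do not consider. The decomposition of error into skills in Model~\ref{model:skills} is in the spirit of \citet{Michaud} and of Section 5 of \citet{MLLS}.

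\paragraph{Proper Scoring Rules.}
Matched training is optimal for every $\vp$ exactly when $(\bar e_{N,k})_k$ is a proper scoring rule, and conservation is the gradient representation of such rules \citep{Savage,DLP}. The example opening Section~\ref{sec:transfer} is the Brier score. With three or more outcomes, the logarithmic score is essentially the only local proper rule \citep{Bernardo,DLP}. This explains Proposition~\ref{prop:sharp}(b), whose curve is locally almost logarithmic.

\paragraph{Peaks of Monotone Functions.}
The windows in our proof are a variant of P\'olya peaks \citep{Edrei,DS72}, and integrating around such peaks is a classical approach to convolution inequalities \citep{DS76}. We select them by maximizing a size times a distance, a device familiar from rescaling arguments such as that of \citet{Zalcman}. We prove the version that we need.

\section{Summary}

For independent tasks with monotone, polynomially decaying errors, training on the test proportions wastes a constant fraction of the data at a positive fraction of accuracies, for all test mixtures but at most one. Power laws give the exact worst case. A constant factor persists for almost every mixture when skills are shared, and at a fixed budget the exceptional set for independent tasks is at most a curve. The mixture $\va$ comes from a compactness argument, and we do not address how to estimate it from data.

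\begin{thebibliography}{99}\small
\bibitem[Bernardo(1979)]{Bernardo} J.~M. Bernardo. Expected information as expected utility. \emph{Ann. Statist.}, 7, 1979.
\bibitem[Bochnak et~al.(1998)]{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Dai and Zheng(2026)]{DZ} R.~Dai and S.~Zheng. Explaining data mixing scaling laws. arXiv:2606.08167, 2026.
\bibitem[Dawid et~al.(2012)]{DLP} A.~P. Dawid, S.~Lauritzen, and M.~Parry. Proper local scoring rules on discrete sample spaces. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Drasin and Shea(1972)]{DS72} D.~Drasin and D.~F. Shea. P\'olya peaks and the oscillation of positive functions. \emph{Proc. Amer. Math. Soc.}, 34:403--411, 1972.
\bibitem[Drasin and Shea(1976)]{DS76} D.~Drasin and D.~F. Shea. Convolution inequalities, regular variation and exceptional sets. \emph{J. Analyse Math.}, 29:232--293, 1976.
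\bibitem[Edrei(1965)]{Edrei} A.~Edrei. Sums of deficiencies of meromorphic functions. \emph{J. Analyse Math.}, 14:79--107, 1965.
\bibitem[Gonz\'alez and Abu-Mostafa(2015)]{GA} C.~R. Gonz\'alez and Y.~S. Abu-Mostafa. Mismatched training and test distributions can outperform matched ones. \emph{Neural Computation}, 27, 2015.
\bibitem[Medvedev et~al.(2025)]{MLLS} M.~Medvedev, K.~Lyu, Z.~Li, and N.~Srebro. Shift is good: Mismatched data mixing improves test performance. arXiv:2510.25108, 2025.
\bibitem[Medvedev et~al.(2026)]{PDS} M.~Medvedev, I.~Attias, E.~Cornacchia, T.~Misiakiewicz, G.~Vardi, and N.~Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.
\bibitem[Michaud et~al.(2023)]{Michaud} E.~J. Michaud, Z.~Liu, U.~Girit, and M.~Tegmark. The quantization model of neural scaling. In \emph{NeurIPS}, 2023.
\bibitem[Powers and Reznick(2000)]{PR} V.~Powers and B.~Reznick. Polynomials that are positive on an interval. \emph{Trans. Amer. Math. Soc.}, 352, 2000.
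\bibitem[Rolf et~al.(2021)]{Rolf} E.~Rolf, T.~Worledge, B.~Recht, and M.~I. Jordan. Representation matters: Assessing the importance of subgroup allocations in training data. In \emph{ICML}, 2021. arXiv:2103.03399.
\bibitem[Savage(1971)]{Savage} L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{J. Amer. Statist. Assoc.}, 66, 1971.
\bibitem[Wu et~al.(2026)]{Wu} D.~Wu, L.~Chen, T.~Misiakiewicz, and M.~Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.
\bibitem[Zalcman(1975)]{Zalcman} L.~Zalcman. A heuristic principle in complex function theory. \emph{Amer. Math. Monthly}, 82, 1975.
\end{thebibliography}

\appendix

\section{Proofs of Sample Complexity Improvements}

Appendices~\ref{app:avg} and~\ref{app:density} work in Model~\ref{model:skills}, which contains Model~\ref{model:ind}. They assume only that, for some $\alpha\in(0,\infty]$,
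\begin{equation}\label{eq:decay}
\liminf_{N\to\infty}\frac{-\log r_N}{\log N}\ge\alpha .
\end{equation}
Scaling all errors by a constant translates the variable $u$ and changes no density. We therefore assume $\sum_{k,\sigma}e_{k,\sigma}(0)=1$. For $\vq\in\Delta_+$, the sequence $L_N(\vp,\vq)$ is then at most $1$ and decreases to zero.

\subsection{Averaging over a Window of Budgets}\label{app:avg}

First replace the budget by a Poisson variable. Put $\vb_\sigma=\vt_\sigma/|\vt_\sigma|\in\Delta$ and
\[
\varphi_{k,\sigma}(x)=\E\,e_{k,\sigma}\big(\Poi(|\vt_\sigma|e^x)\big),\qquad
\Phi(x)=\sum_{k,\sigma}\varphi_{k,\sigma}(x)=\E\,r_{\Poi(Ke^x)},\qquad g=-\log\Phi .
\]
Each $\varphi_{k,\sigma}$ is nonincreasing. By Poisson thinning,
\begin{equation}\label{eq:P}
P(x;\vp,\vq):=\E\,L_{\Poi(e^x)}(\vp,\vq)=\sum_{k,\sigma}p_k\,\varphi_{k,\sigma}\big(x+\log\ip{\vb_\sigma}{\vq}\big).
\end{equation}
If all coordinates of $\vp$ and $\vq$ are at least $e^{-h}$, then $e^{-h}\le\ip{\vb_\sigma}{\vq}\le1$, so
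\begin{equation}\label{eq:sandwich}
e^{-h}\Phi(x)\le P(x;\vp,\vq)\le\Phi(x-h).
\end{equation}
The function $g$ is continuous and nondecreasing. Since $r_0=1$, it satisfies $0\le g(x)\le Ke^x$. With $\mu=Ke^x$, the Markov and Chernoff inequalities give
\begin{equation}\label{eq:Phi-r}
\tfrac12r_{\lceil2\mu\rceil}\le\Phi(x)\le r_{\lfloor\mu/2\rfloor}+e^{-\mu/8}.
\end{equation}
Hence $\liminf_{x\to\infty}g(x)/x\ge\alpha$.

Fix $\eta\in(0,1)$, and set $R=\eta^{-2}$ and $\delta=\eta^3/4$. For $V>0$, the function $(V-g(x))e^{\delta x}$ tends to zero at $-\infty$, is positive somewhere, and is eventually negative. Let $x_V$ be its largest maximizer, and put
\[
\beta_V=\delta\,(V-g(x_V))\in(0,\delta V].
\]
We use $x_V$ as the center of a window and $\beta_V$ as its exponent.

\begin{lemma}[Peaks]\label{lem:peaks}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For all $y$, we have $V-g(x_V+y)\le(\beta_V/\delta)e^{-\delta y}$. Consequently, for $|y|\le1/\delta$,
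\[
\Phi(x_V+y)\le\Phi(x_V)\exp\big(\beta_V(-y+\delta y^2)\big).
\]
\item The point $x_V$ is nondecreasing in $V$ and tends to infinity.
\item For $0<\beta_0<\alpha$, the set $\{V:\beta_V\ge\beta_0\}$ has positive lower density.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality is the maximality of $x_V$. For the second, subtract $V-g(x_V)=\beta_V/\delta$ and use $e^{-z}-1\le-z+z^2$ for $|z|\le1$.

(b) Adding the maximality inequalities for $V$ and $V'$ gives $(V'-V)(e^{\delta x_{V'}}-e^{\delta x_V})\ge0$. Also $Ve^{\delta x_V}\ge(V-g(x))e^{\delta x}$ for each fixed $x$, so $\liminf_{V\to\infty}x_V\ge x$.

(c) Let $M(V)>0$ be the maximum value. As a maximum of affine functions of $V$, it is convex, and $M'(V)=e^{\delta x_V}$ almost everywhere. Thus $(\log M)'=\delta/\beta_V$ almost everywhere. Choose $\alpha'\in(\beta_0,\alpha)$. Since $g(x_T)<T$, we have $x_T\le T/\alpha'$ for large $T$. Using $M(T)\le Te^{\delta x_T}$,
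\[
\int_1^T\frac{dV}{\beta_V}=\frac{\log M(T)-\log M(1)}{\delta}\le\frac T{\alpha'}+o(T).
\]
By Markov's inequality, $\{V:\beta_V<\beta_0\}$ has upper density at most $\beta_0/\alpha'<1$.
\end{proof}

Write $\beta=\beta_V$ and $w(y)=e^{\beta(y-\eta|y|)}$. Define
\[
Z=\int_{-R}^Rw(y)\Phi(x_V+y)\,dy,\qquad m_{k,\sigma}=\frac1Z\int_{-R}^Rw(y)\varphi_{k,\sigma}(x_V+y)\,dy .
\]
The weights $m_{k,\sigma}$ sum to one. The \emph{profile} of the window is
\begin{equation}\label{eq:profile}
F_{\eta,V}(\vp,\vq)=\Big(\sum_{k,\sigma}m_{k,\sigma}\,p_k\,\ip{\vb_\sigma}{\vq}^{-\beta}\Big)^{1/\beta}.
\end{equation}
All these quantities are Borel functions of $V$, because $x_V$ is monotone. Integrating over $[-1,0]$ only gives
\begin{equation}\label{eq:Z}
Z\ge e^{-2\beta}\Phi(x_V)\ge e^{-V-2\beta}.
\end{equation}

\begin{lemma}[Window Averages Are Power Laws]\label{lem:avg}
For all $h,\beta_0,\gamma>0$ there is $\eta_0>0$ with the following property. If $\eta<\eta_0$, $\beta=\beta_V\ge\beta_0$, $0\le z\le h$, and all coordinates of $\vp,\vq$ are at least $e^{-h}$, then
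\[
I(z;\vp,\vq):=\frac1Z\int_{-R}^Rw(y)P(x_V+y+z;\vp,\vq)\,dy=\big(e^{-z+\theta}F_{\eta,V}(\vp,\vq)\big)^\beta\quad\text{for some }|\theta|\le\gamma .
\]
\end{lemma}

\begin{proof}
Take $\eta$ so small that $h\le R/2$. In the $(k,\sigma)$ term of \eqref{eq:P}, the total shift $\zeta=z+\log\ip{\vb_\sigma}{\vq}$ lies in $[-h,h]$, and
\[
\int_{-R}^Rw(y)\varphi_{k,\sigma}(x_V+y+\zeta)\,dy=\int_{-R+\zeta}^{R+\zeta}w(y-\zeta)\varphi_{k,\sigma}(x_V+y)\,dy .
\]
The weight $w(y-\zeta)$ is within a factor $e^{\eta\beta h}$ of $e^{-\beta\zeta}w(y)$. The new range differs from $[-R,R]$ only inside $Y=\{y:R-h\le|y|\le R+h\}$. Summing over $(k,\sigma)$, we find that $I(z;\vp,\vq)$ is within a factor $e^{\eta\beta h}$ of
\[
e^{-\beta z}\big(F_{\eta,V}(\vp,\vq)^\beta+\xi\big),\qquad\text{where}\quad|\xi|\le\frac{e^{\beta h}}Z\int_Yw(y)\Phi(x_V+y)\,dy .
\]
On $Y$ we have $|y|\ge R/2$ and $\delta|y|\le2R\delta=\eta/2$. So Lemma~\ref{lem:peaks}(a) bounds the integrand by $\Phi(x_V)e^{-\beta\eta|y|/2}\le\Phi(x_V)e^{-\beta/(4\eta)}$. Using \eqref{eq:Z} and $F_{\eta,V}^\beta\ge e^{-h}$, we get
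\[
\frac{|\xi|}{F_{\eta,V}(\vp,\vq)^\beta}\le4he^h\exp\Big(\beta\Big(h+2-\frac1{4\eta}\Big)\Big).
\]
This tends to zero as $\eta\to0$, uniformly in $\beta\ge\beta_0$. Taking $\beta$th roots proves the lemma.
\end{proof}

\subsection{From Averages to a Positive Fraction of Accuracies}\label{app:density}

We must now return to deterministic budgets. The errors may decay exponentially, so we need a comparison that is accurate far into the Poisson tail.

\begin{lemma}[Poisson Tails]\label{lem:poisson}
Let $s'>s>1$ and $\lambda_0>1$. For all sufficiently large $\mu$ and all $n\ge0$,
\[
\Pr[\Poi(s'\mu)\le n]\le\lambda_0\Pr[\Poi(\mu)\le n/s].
\]
\end{lemma}

\begin{proof}
Fix $\rho\in(1,s'/s)$ and put $y=n/(s\mu)$. For $y\ge\rho$, the right side exceeds $1$ once $\mu$ is large. For $y\in[0,\rho]$, let $J(y)=y\log y-y+1$ and $\bar y=\min(y,1)$. By the Chernoff bound, the left side is at most $\exp(-\mu s'J(sy/s'))$. By Stirling's formula, the right side is at least
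\[
\Pr[\Poi(\mu)=\lfloor\mu\bar y\rfloor]=\exp(-\mu J(\bar y)+o(\mu)),
\]
uniformly in $y$. The function $J$ is positive and decreasing on $[0,1)$, and $J(1)=0$. So the continuous function $s'J(sy/s')-J(\bar y)$ is positive on $[0,\rho]$, and hence bounded away from zero.
\end{proof}

\begin{lemma}[A Good Window Gives an Interval of Accuracies]\label{lem:interval}
Fix $\vp,\vq\in\Delta_+$, $s>1$ and $\gamma,\beta_0>0$, and let $G$ be as in Definition~\ref{def:saving}. For every sufficiently small $\eta$ there are $C$ and $V_0$ with the following property. If $V\ge V_0$, $\beta_V\ge\beta_0$ and
\begin{equation}\label{eq:gap}
F_{\eta,V}(\vp,\vp)\ge se^{6\gamma}F_{\eta,V}(\vp,\vq),
\end{equation}
then $G\cap(V-C\beta_V,V+C\beta_V)$ contains an interval of length $\gamma\beta_V$.
\end{lemma}

\begin{proof}
Put $z=\log s+\gamma$. Choose $h\ge z$ so that all coordinates of $\vp,\vq$ are at least $e^{-h}$, and take $\eta$ small enough for Lemma~\ref{lem:avg}. Write $\beta=\beta_V$, $\lambda=e^{\gamma\beta}$, $\lambda_0=e^{\gamma\beta_0}$ and $A_N=L_N(\vp,\vp)$. The constants $C_i$ below may depend on $\eta$ and the fixed data, but not on $V$. Since $\beta\ge\beta_0$, constant factors can be absorbed into $e^{C_i\beta}$.

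\emph{Step 1: a good Poisson budget.}
Lemma~\ref{lem:avg} and \eqref{eq:gap} give $I(z;\vp,\vp)\ge\lambda^3I(0;\vp,\vq)$. Lemma~\ref{lem:avg} also gives $I(z;\vp,\vp)\ge e^{-h-\beta(z+\gamma)}$. Together with \eqref{eq:Z},
\[
\int_{-R}^Rw(y)\big[P(x_V+y+z;\vp,\vp)-\lambda^2P(x_V+y;\vp,\vq)\big]dy\ge(1-\lambda_0^{-1})\,Z\,I(z;\vp,\vp)\ge e^{-V-C_1\beta}.
\]
Since $\int_{-R}^Rw\le2Re^{\beta R}$, there is $x$ with $|x-x_V|\le R$ and
\[
P(x+z;\vp,\vp)-\lambda^2P(x;\vp,\vq)\ge e^{-V-C_2\beta}.
\]

\emph{Step 2: a common random budget.}
Let $\mu=e^x$ and $X\sim\Poi(\mu)$. By Lemma~\ref{lem:peaks}(b), we can choose $V_0$ so that Lemma~\ref{lem:poisson} applies with $s'=e^z$. Then
\[
P(x+z;\vp,\vp)=\sum_{n\ge0}(A_n-A_{n+1})\Pr[\Poi(s'\mu)\le n]\le\lambda\,\E A_{\lfloor sX\rfloor}.
\]
Consequently,
\begin{equation}\label{eq:expect}
\E\big[A_{\lfloor sX\rfloor}-\lambda L_X(\vp,\vq)\big]\ge3\epsilon_-,\qquad\text{where }\epsilon_-=e^{-V-C_3\beta}.
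\end{equation}

\emph{Step 3: large errors contribute little.}
We claim that there is $\epsilon_+\le e^{-V+C_4\beta}$ with
\begin{equation}\label{eq:large}
\E\big[A_{\lfloor sX\rfloor}\,;\,A_{\lfloor sX\rfloor}>\epsilon_+\big]\le\epsilon_- .
\end{equation}
Let $X'\sim\Poi(\mu/20)$. By \eqref{eq:sandwich} and the first inequality of Lemma~\ref{lem:peaks}(a),
\[
2\,\E A_{X'}\le2\,\Phi(x_V-R-h-\log20)\le e^{-V+C_5\beta}.
\]
Suppose first that $\mu\ge2(C_3+C_5)\beta$, and take $\epsilon_+=e^{-V+C_5\beta}$. For $N\ge\mu/10$ we have $\Pr[X'\le N]\ge\frac12$, so $A_{\lfloor sN\rfloor}\le A_N\le2\,\E A_{X'}\le\epsilon_+$. For $N<\mu/10$,
\[
\frac{\Pr[X=N]}{\Pr[X'=N]}=e^{-19\mu/20}20^N\le e^{-\mu/2}.
\]
So the left side of \eqref{eq:large} is at most $e^{-\mu/2}\E A_{X'}\le\epsilon_-$.

If instead $\mu<2(C_3+C_5)\beta$, then $V=g(x_V)+\beta/\delta\le Ke^R\mu+\beta/\delta\le C_6\beta$. We may then take $\epsilon_+=1$, for which the left side of \eqref{eq:large} is zero. This proves the claim with $C_4=\max(C_5,C_6)$.

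\emph{Step 4: the interval.}
Outcomes with $A_{\lfloor sX\rfloor}\notin[\epsilon_-,\epsilon_+]$ contribute at most $2\epsilon_-$ to \eqref{eq:expect}. Hence there is an integer $N$ for which $A:=A_{\lfloor sN\rfloor}$ lies in $[\epsilon_-,\epsilon_+]$ and exceeds $\lambda L_N(\vp,\vq)$. For every $\epsilon\in[A/\lambda,A)$,
\[
N_\epsilon(\vp,\vq)\le N\qquad\text{and}\qquad N_\epsilon(\vp,\vp)\ge\lfloor sN\rfloor+1>sN .
\]
The corresponding values of $\log(1/\epsilon)$ form an interval of length $\gamma\beta$ in $G$. It lies between $V-C_4\beta$ and $V+(C_3+\gamma)\beta$.
\end{proof}

The windows were chosen without reference to $\vp$ or $\vq$. This lets us extract one profile that serves all test mixtures.

\begin{proposition}[The Limiting Profile]\label{prop:limit}
There are $\eta_j\to0$ and $V_j$, with associated centers $x_j$ and exponents $\beta_j$, such that:
\begin{enumerate}[label=(\alph*)]
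\item $x_j-\eta_j^{-2}\to\infty$ and $\liminf_j\beta_j\ge\alpha$;
\item $F_{\eta_j,V_j}$ converges locally uniformly on $\Delta_+\times\Delta_+$ to a positive function $F$;
\item if $s>1$ and $F(\vp,\vp)>sF(\vp,\vq)$, then $\vq$ saves a factor $s$ on $\vp$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\eta_j\downarrow0$ and positive numbers $\alpha_j$ increasing strictly to $\alpha$. Consider all profiles with exponent at least $\alpha_1$. Where all coordinates are at least $e^{-h}$, they satisfy $-h/\alpha_1\le\log F_{\eta,V}\le h$. Changing each coordinate of $\vp$ and $\vq$ by a factor in $[e^{-\kappa},e^\kappa]$ changes $\log F_{\eta,V}$ by at most $\kappa(1+1/\alpha_1)$. By the Arzel\`a--Ascoli theorem, these logarithms lie in a compact metric space whose topology is locally uniform convergence.

Cover that space by finitely many balls of radius $1/j$, and apply Lemma~\ref{lem:peaks}(c) with $\eta=\eta_j$. There is a set $W_j$ of positive upper density on which $\beta_V\ge\alpha_j$ and $\log F_{\eta_j,V}$ stays in one ball. Pick $V_j\in W_j$ with $x_{V_j}\ge\eta_j^{-2}+j$, and pass to a convergent subsequence. This gives (a) and (b).

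For (c), choose $\gamma>0$ with $F(\vp,\vp)>se^{7\gamma}F(\vp,\vq)$. The balls shrink to $\log F$. So we can fix $j$ such that \eqref{eq:gap} holds for $\eta=\eta_j$ and all $V\in W_j$, and such that Lemma~\ref{lem:interval} applies with $\beta_0=\alpha_1$.

For $V\in W_j\cap[V_0,T]$, the set $G$ fills at least a fraction $\gamma/(2C)$ of the interval $(V-C\beta_V,V+C\beta_V)$. These intervals lie below $(1+C\delta)T$, because $\beta_V\le\delta V$. By the Vitali covering lemma, some disjoint subfamily has total length at least one fifth of the measure of their union. Hence
\[
\mathrm{Leb}\big(G\cap[0,(1+C\delta)T]\big)\ge\frac{\gamma}{10C}\,\mathrm{Leb}\big(W_j\cap[V_0,T]\big),
\]
and $G$ has positive upper density.
\end{proof}

\subsection{Proof of Main Theorem}\label{app:main}

We first check the properties of \eqref{eq:S}. Let $M_r=(\sum_kp_k(a_k/p_k)^r)^{1/r}$ and $M_\infty=\max_ka_k/p_k$, so that $M_1=1$. Then $S_\alpha=M_\alpha/M_{\alpha/(1+\alpha)}$, where $\alpha/(1+\alpha)$ means $1$ if $\alpha=\infty$. By the power mean inequality, $S_\alpha>1$ unless $a_k/p_k$ is constant, that is, unless $\va=\vp$. By H\"older's inequality, $\psi(y)=\log M_{1/y}$ is convex on $[0,\infty)$. Therefore $\log S_\alpha=\psi(1/\alpha)-\psi(1/\alpha+1)$ is nondecreasing in $\alpha$.

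\begin{proof}[Proof of Theorem~\ref{thm:main}]
View the tasks as skills, with $\vt_k=\one_k$, $e_{k,k}=e_k$, and $e_{k,\sigma}=0$ for $\sigma\neq k$. The Chernoff bound gives $r_N\le\sum_ke_k(\lfloor N/(2K)\rfloor)+e^{-N/(8K)}$, so \eqref{eq:decay} holds. Every profile has the form
\[
F_{\eta,V}(\vp,\vq)=\Big(\sum_kp_k(c_k/q_k)^{\beta_V}\Big)^{1/\beta_V},\qquad c_k=m_{k,k}^{1/\beta_V},
\]
where $K^{-1/\beta_V}\le\max_kc_k\le1$. Along a subsequence of the sequence in Proposition~\ref{prop:limit}, the exponents converge to some $\beta\in[\alpha,\infty]$ and the vectors $(c_k)$ converge to some $\vc\ne0$. Put $\va=\vc/|\vc|$. Then
\[
F(\vp,\vq)=|\vc|\Big(\sum_kp_k(a_k/q_k)^\beta\Big)^{1/\beta},
\]
which is read as $|\vc|\max_ka_k/q_k$ if $\beta=\infty$. In particular, $F(\vp,\vp)=|\vc|M_\beta$.

Let $\vq\in\Delta_+$ tend to the mixture proportional to $(p_ka_k^\beta)^{1/(1+\beta)}$, or to $\va$ if $\beta=\infty$. Then $F(\vp,\vq)\to|\vc|M_{\beta/(1+\beta)}$. By Proposition~\ref{prop:limit}(c),
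\[
\Sav(\vp)\ge S_\beta(\va,\vp)\ge S_\alpha(\va,\vp).
\]
If the curves are identical, then $m_{k,k}=1/K$ in every window, so $\va$ is uniform.
\end{proof}

\subsection{Shared Skills}\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Take the sequence from Proposition~\ref{prop:limit}.

\emph{Step 1: the exponent is finite.}
By (i), $r_N$ is bounded below by a constant times a negative power of $N$. So the term $e^{-\mu/8}$ in \eqref{eq:Phi-r} is negligible, and (i) gives $g(x+1)-g(x)\le C$ for all large $x$. Lemma~\ref{lem:peaks}(a) with $y=1$ yields $\beta_V(1-e^{-\delta})/\delta\le g(x_V+1)-g(x_V)$. Thus $\beta_j\le2C$ for large $j$.

Pass to a subsequence along which $\beta_j\to\beta\in(0,\infty)$ and the probability measures with mass $m_{k,\sigma}$ at $(k,\vb_\sigma)$ converge weakly on $\{1,\dots,K\}\times\Delta$. Call the limit $\nu$. By \eqref{eq:profile},
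\[
F(\vp,\vq)^\beta=\int p_k\ip{\vb}{\vq}^{-\beta}\,d\nu(k,\vb).
\]

\emph{Step 2: the profile depends on $\vq$.}
By (ii), there are $\kappa>0$ and $N_0$ such that $L_N(\vp^\circ,\vq^\circ)\ge(1+2\kappa)L_N(\vp^\circ,\vq')$ for $N\ge N_0$. By \eqref{eq:sandwich} and Step 1, $P(x;\vp^\circ,\vq')\ge e^{-O(x)}$, and $\Pr[\Poi(e^x)<N_0]$ is negligible in comparison. Hence $P(x;\vp^\circ,\vq^\circ)\ge(1+\kappa)P(x;\vp^\circ,\vq')$ for large $x$.

The windows move to infinity and their exponents are bounded. So Lemma~\ref{lem:avg}, with $z=0$ and $\gamma\to0$, gives $F(\vp^\circ,\vq^\circ)^\beta\ge(1+\kappa)F(\vp^\circ,\vq')^\beta$. Thus $\nu$ is not concentrated on $\vb=\one/K$. Choose $\vv=\one_i-\one_l$ such that $y:=\ip{\vb}{\vv}\in[-1,1]$ is not $\nu$-almost surely zero.

\emph{Step 3: the matched mixture is rarely stationary.}
The derivative of $F(\vp,\cdot)^\beta$ at $\vp$ in the direction $\vv$ is $-\beta D(\vp)$, where
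\[
D(\vp)=\int p_k\,y\,\ip{\vb}{\vp}^{-\beta-1}\,d\nu .
\]
This integral is holomorphic where all $p_k$ have positive real part, so $D$ is real-analytic on $\Delta_+$. If $D(\vp)\ne0$, then some $\vq$ has $F(\vp,\vq)<F(\vp,\vp)$, and $\Sav(\vp)>1$ by Proposition~\ref{prop:limit}(c). It remains to show that $D\not\equiv0$.

Suppose that $D\equiv0$. Taking $\vp=(\one+\tau\vv)/K$ gives
\[
\int(1+\tau v_k)\,y\,(1+\tau y)^{-\beta-1}\,d\nu=0\qquad\text{for }|\tau|<1 .
\]
The coefficient of $\tau^n$ shows that $(\beta+n)\int y^{n+1}d\nu=n\int v_ky^nd\nu$ for every $n\ge0$. Equivalently,
\[
\beta\int y\,\chi(y)\,d\nu=\int(v_k-y)\,y\,\chi'(y)\,d\nu
\]
for every polynomial $\chi$. By approximation, the same holds for every $\chi\in C^1[-1,1]$.

Take $\chi(y)=\arsinh(\Lambda y)/\arsinh\Lambda$ and let $\Lambda\to\infty$. We have $|\chi|\le1$, $\chi(y)\to\operatorname{sign}y$, and $|y\chi'(y)|\le1/\arsinh\Lambda\to0$. Therefore $\beta\int|y|\,d\nu=0$, which contradicts Step 2.
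\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use the fact that $\Bin(N,q)=Nq(1+O(N^{-1/4}))$ outside an event of probability $e^{-\Omega(\sqrt N)}$, uniformly for $q$ bounded away from zero.

(a) For $\vq\in\Delta_+$, this gives $N_\epsilon(\vp,\vq)\sim\epsilon^{-1/\alpha}(\sum_kp_k(a_k/q_k)^\alpha)^{1/\alpha}$. By H\"older's inequality, the infimum of the last factor over $\vq$ is $M_{\alpha/(1+\alpha)}$. Thus $\Sav(\vp)\ge S_\alpha(\va,\vp)$. Conversely, for any $\vq\in\Delta$, put $\tilde q_k=(Nq_k+1)/(N+K)$. Jensen's inequality gives
\[
L_N(\vp,\vq)\ge(N+K)^{-\alpha}\sum_kp_k(a_k/\tilde q_k)^\alpha\ge(N+K)^{-\alpha}M_{\alpha/(1+\alpha)}^\alpha ,
\]
so $\Sav(\vp)\le S_\alpha(\va,\vp)$.

(b) Let $H=-\sum_kp_k\log p_k$. Applying Jensen's inequality twice and then Gibbs' inequality,
\[
L_N(\vp,\vq)\ge\sum_k\frac{p_k}{\log(Nq_k+2)}\ge\frac1{\sum_kp_k\log(Nq_k+2)}\ge\frac1{\log(N+2K)-H}.
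\]
So $N_\epsilon(\vp,\vq)\ge e^{H+1/\epsilon}-2K$ for every $\vq$. On the other hand,
\[
L_N(\vp,\vp)=\sum_k\frac{p_k}{\log N+\log p_k+o(1)}=\frac1{\log N-H+o(1)},
\]
so $N_\epsilon(\vp,\vp)\sim e^{H+1/\epsilon}$.

(c) Let $A(n)=2+\sin\log\log\log(n+100)$, and take $e_1(n)=1/(n+1)$ and $e_2(n)=A(n)/(n+1)$. Both curves decrease, since $|A'(n)|/A(n)<1/(n+1)$. Fix $\vp$ with $1\le p_2/p_1\le3$, and fix a small $\kappa>0$. Uniformly over $\min_kq_k\ge\kappa$,
\[
L_N(\vp,\vq)=\frac{1+o(1)}N\Big(\frac{p_1}{q_1}+\frac{A(N)p_2}{q_2}\Big).
\]
If $\min_kq_k<\kappa$, then $L_N(\vp,\vq)\ge\min_kp_k/(\kappa N+1)$ by Jensen's inequality. For small $\kappa$ and small $\epsilon$, such a mixture needs more samples than $\vp$ does.

For $N=\Theta(e^u)$ we have $A(N)=2+\sin\log\log u+o(1)$. It follows that
\[
\frac{N_{e^{-u}}(\vp,\vp)}{\min_{\vq}N_{e^{-u}}(\vp,\vq)}=S_1(\va_u,\vp)+o(1),\qquad\text{where }\va_u\propto(1,\,2+\sin\log\log u).
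\]
Let $T\to\infty$ along values with $\va_T=\vp$. For each $\theta\in(0,1)$, the ratio tends to $1$ uniformly on $[\theta T,T]$. So the lower density of $G$ is at most $\theta$, and hence zero.
\end{proof}

\section{Proofs for a Fixed Budget}\label{app:fixed}

We use standard facts about semialgebraic sets \citep[Chapters 2 and 9]{BCR}. The zero set of a nonzero polynomial on $\R^d$ has dimension at most $d-1$. Projections do not increase dimension. A set whose fibers over $\R$ have dimension at most $d$ has dimension at most $d+1$. A set of dimension $d$ contains a connected smooth submanifold of dimension $d$.

\subsection{Dimension Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
Suppose that conservation holds. Then $\partial_jf_i=\partial_if_j$, so the function $\psi=\sum_iv_if_i$ satisfies $\partial_j\psi=\partial_{\vv}f_j$ for all $j$. If $\bar e_{N,k}$ is constant along $\vv$, then $\partial_k\psi=0$ on the positive orthant. Hence
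\[
\psi(\vp)=\lim_{\tau\to\infty}\psi(\vp+\tau\one_k)=\sum_iv_i\bar e_{N,i}(\one_k).
\]
So $\psi$ is constant and $\partial_{\vv}f_j=0$ for every $j$, contrary to the hypothesis.

The rest is the argument of \citet{MLLS}. Since conservation fails, one of the $0$-homogeneous rational functions $\sum_kp_k\partial_jf_k(\vp)$ is not identically zero. All of them vanish on $U_N$, by first-order optimality.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:dim}]
For $k\in B$, expand $e_k$ in products of falling factorials $(n)_d=n(n-1)\cdots(n-d+1)$. The factorial moments of the multinomial distribution give
\begin{equation}\label{eq:newton}
\bar e_{N,k}(\vq)=\sum_{\ell\in\mathbb Z_{\ge0}^B}c_{k,\ell}\,(N)_{|\ell|}\prod_{j\in B}q_j^{\ell_j},
\end{equation}
with coefficients $c_{k,\ell}$ that do not depend on $N$. We regard this as a polynomial in $\vq_B=(q_j)_{j\in B}\in\R^B$. For $j\in B$, put
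\[
\theta_{N,j}(\vp_B)=\sum_{k\in B}p_k\,\partial_j\bar e_{N,k}(\vp_B).
\]
If $\vp\in U_N$, then by Lagrange multipliers all $K$ numbers $\theta_{N,j}$ have a common value $\lambda(\vp)$.

\emph{Every active group has a nonconstant $\theta_{N,j}$.}
Each $\theta_{N,j}$ vanishes at the origin. So if all those with $j\in B$ are constant, they are zero. In that case the polynomial $H=\sum_{k\in B}p_k\bar e_{N,k}$ satisfies $\partial_jH=\bar e_{N,j}$ for $j\in B$, and hence $\ip{\vp_B}{\nabla H}=H$. Thus $H$ is linear, every $\bar e_{N,j}$ with $j\in B$ is constant, and $B$ is inactive. For each active $B$, choose a nonconstant $\theta_{N,j}$ and call it $\theta_B$.

\emph{One budget.}
For each $\lambda\in\R$, the $m$ equations $\theta_B(\vp_B)=\lambda$ involve disjoint sets of variables. They therefore define a subset of $\R^K$ of dimension at most $K-m$. Letting $\lambda$ vary gives $\dim U_N\le K-m+1$. If some group is inactive, then $\lambda=0$ on $U_N$. Moreover, the constraint $|\vp|=1$ determines one coordinate of that group from all the other coordinates. Hence $\dim U_N\le K-m-1$.

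\emph{Two budgets.}
Suppose all groups are active. We have $(N-1)_d=(1-d/N)(N)_d$, and the operator $p_k\partial_j$ preserves homogeneous degree. So \eqref{eq:newton} and Euler's identity give
\[
\theta_{N-1,j}=\theta_{N,j}-\tfrac1N\ip{\vp_B}{\nabla\theta_{N,j}} .
\]
Therefore, at every $\vp\in U_{N-1}\cap U_N$, the vector $\vp$ itself belongs to the linear space
\[
\mathcal T_{\vp}=\{\vv\in\R^K:\ \ip{\vv_B}{\nabla\theta_B(\vp_B)}\text{ is the same for all }B\}.
\]
Suppose that $U_{N-1}\cap U_N$ contains a connected smooth manifold $\mathcal M$ of dimension $K-m+1$. The level sets of $\lambda$ have dimension at most $K-m$, so $\lambda$ has nonzero differential along $\mathcal M$ at some $\vp$. Every $\theta_B$ equals $\lambda$ on $\mathcal M$, so every $\nabla\theta_B(\vp_B)$ is nonzero. Thus $\dim\mathcal T_{\vp}=K-m+1$.

The tangent space of $\mathcal M$ at $\vp$ is contained in $\mathcal T_{\vp}$, so the two are equal. Hence $\vp$ is tangent to $\mathcal M\subset\Delta$. But tangent vectors of $\Delta$ have coordinate sum zero, while $|\vp|=1$. This is a contradiction.
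\end{proof}

\subsection{Examples Attaining the Bounds}\label{app:examples}

It suffices to treat $m=K\ge3$ independent tasks. Indeed, given such an example, let every task in the $b$th group have error $e_b$ evaluated at the total count of that group. The new exceptional set is the preimage of the old one under summation within groups, which adds $K-m$ to the dimension.

For two budgets, take $e_k(n)=\mathbf 1_{\{n=0\}}$. By convexity and symmetry, the uniform mixture lies in every $U_N$.

For one budget, split the tasks into three nonempty classes. Choose $\va\in\Delta_+$ giving mass $1/3$ to each class. Put
\[
W(y)=y^2-3y+\tfrac{29}{10}>0,\qquad Q(y)=yW(y),\qquad Y=1/\min_ka_k .
\]
The cubic $Q$ has two distinct positive critical points. For each $\lambda$ strictly between its critical values, the equation $Q=\lambda$ has three positive roots $y_1<y_2<y_3$, and they sum to $3$. Set $p_k(\lambda)=a_ky_i$ for $k$ in the $i$th class. This traces a curve in $\Delta_+$.

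For large $C$, the function $W/(1+CQ)=1/(1/W+Cy)$ is positive and has negative derivative on $[0,Y]$. Approximate $z\mapsto1/(1+Cz)$ in $C^1$ on $Q([0,Y])$ by a polynomial $\psi$, so closely that $\rho=W\cdot\psi(Q)$ keeps both properties. Choose polynomials $g_k$ with $g_k'(x)=-\rho(x/a_k)/a_k$. Then $g_k'<0<g_k''$ on $[0,1]$, and
\[
p_k(\lambda)\,g_k'(p_k(\lambda))=-\lambda\psi(\lambda)\qquad\text{for every }k .
\]
So $\vp(\lambda)$ is a stationary point on $\Delta$ of the convex function $\vq\mapsto\sum_kp_k(\lambda)g_k(q_k)$, and hence a global minimizer.

For $N\ge\deg g_k$, expansion in the Bernstein basis gives $g_k(x)=\E\,e_k(\Bin(N,x))$ for some $e_k$. With these learning curves, $U_N$ contains every $\vp(\lambda)$. Up to positive factors, the first and second differences of $e_k$ are the Bernstein coefficients of $g_k'$ and $g_k''$. By Bernstein's theorem, a polynomial that is positive on $[0,1]$ has positive Bernstein coefficients in every sufficiently high degree \citep[see][]{PR}. So for large $N$, each $e_k$ is decreasing and convex on $\{0,\dots,N\}$. Adding a constant makes it nonnegative. This completes the proof of Theorem~\ref{thm:dim}.\qed

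\subsection{Independent Tasks}

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
The Bernstein polynomials are linearly independent, so task $k$ is active exactly when $e_k$ is nonconstant on $\{0,\dots,N\}$. Part (a) is then Theorem~\ref{thm:dim} with $m=K$, since a semialgebraic set of dimension zero is finite. Part (b) is the example in Appendix~\ref{app:examples}.

For (c), let $E_k(\mu)=\E\,e_k(\Poi(\mu))$, which tends to zero as $\mu\to\infty$. Suppose that $\vp\in U_N$ for all $N\ge N_0$. For those $N$, the number $p_k\bar e_{N,k}'(p_k)$ does not depend on $k$. Its average over $N\sim\Poi(\mu)$ is $\mu p_kE_k'(\mu p_k)$, by thinning. The finitely many smaller budgets contribute $O(e^{-\mu/2})$, so
\[
\mu\frac{d}{d\mu}\big[E_k(p_k\mu)-E_j(p_j\mu)\big]=O(e^{-\mu/2}).
\]
Dividing by $\mu$ and integrating to infinity gives
\begin{equation}\label{eq:balance}
E_k(p_k\mu)-E_j(p_j\mu)=O(e^{-\mu/2})\qquad\text{for all }j,k .
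\end{equation}

Suppose that a second mixture $\vp'\ne\vp$ also lies in $U_N$ for all large $N$. Choose $j,k$ with $p_k/p_j\ne p_k'/p_j'$. Comparing \eqref{eq:balance} for the two mixtures gives $E_k(\mu)-E_k(\rho\mu)=O(e^{-c\mu})$ for some $\rho>1$ and $c>0$. Summing over $\mu,\rho\mu,\rho^2\mu,\dots$ shows that $E_k$ decays exponentially. By \eqref{eq:balance}, so does every $E_i$. Monotonicity and Markov's inequality give $e_i(n)\le2E_i(n/2)$, so $\alpha=\infty$.

Theorem~\ref{thm:main} now shows that one of the two mixtures, say $\vp$, has $\Sav(\vp)>1$. So some $\vq$ satisfies $N_\epsilon(\vp,\vq)<N_\epsilon(\vp,\vp)$ for arbitrarily small $\epsilon$. At $N=N_\epsilon(\vp,\vp)-1$ we have $L_N(\vp,\vq)\le\epsilon<L_N(\vp,\vp)$, so $\vp\notin U_N$. These budgets are unbounded, because $L_N(\vp,\vp)\ge\sum_kp_k(1-p_k)^Ne_k(0)>0$ for every $N$. This contradicts the choice of $\vp$.
\end{proof}

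\end{document}
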